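\documentclass[12pt,a4paper]{article}
\usepackage{times,fullpage,amsthm,amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\capa}{\mathsf{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\sign}{sign}

\newtheorem{definition}{Definition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{theorem}[definition]{Theorem}

\begin{document}

\title{Lower Bounds on the Size of Linear Programs\\ that Decode Near Capacity}
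\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Linear-programming (LP) decoding of expander Tanner codes achieves capacity with a maximum-likelihood certificate. The program has a variable for every local codeword, and its size per bit is exponential in a power of $1/\eps$, where $\eps$ is the gap to capacity. We prove that this cost is necessary for every Tanner code, on every binary-input symmetric channel with bounded log-likelihood ratios. If the gap and the failure probability are at most $\eps$, then there must be local codes whose dimension and redundancy are both $\Omega(\eps^{-1/6})$, and the program has $\exp(\Omega(\eps^{-1/6}))$ variables per bit. For the Gaussian channel we prove related bounds for Tanner graphs with hidden bits and for local codes given by trellises. For that channel we also prove that every LP relaxation of every binary code needs $\eps^{-1/6+o(1)}$ inequalities per bit.
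\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}\label{sec:intro}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

A decoder has a maximum-likelihood (ML) certificate if every codeword that it outputs is provably a most likely one. The main example is LP-decoding~\cite{FWK05}. The local-optimality certificates of~\cite{ADS09,EH11} are sufficient conditions for its success. Halabi and Even~\cite{HE12} arranged these certificates in two hierarchies, in order to explain what is gained by stronger local codes and by more iterations. This work concerns the limits of all such certificates. We address two questions: (1)~How complex must the local codes of a Tanner code be if LP-decoding is to succeed at a rate within $\eps$ of capacity? (2)~Can this cost be avoided by hidden variables, or by a different linear program?

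\emph{Previous Work:}
Feldman and Stein~\cite{FS05}, building on Barg and Z\'emor~\cite{BZ02}, proved that LP-decoding of expander Tanner codes achieves the capacity of every binary-input symmetric channel with bounded log-likelihood ratios. Their program is linear in the block length and exponential in the dimension of the local codes, which grows as the gap shrinks. Without a certificate much less is needed. Belief propagation achieves capacity with single parity-checks as local codes~\cite{KRU13}, and the information-theoretic lower bound on the number of edges per bit is only $\Omega(\ln(1/\eps))$~\cite{SU03}.

The known limitations of LP-decoding concern particular classes of codes. For low-density parity-check (LDPC) codes, Vontobel and Koetter~\cite{VK06} bounded the threshold in terms of the degrees. Spatial coupling does not improve the threshold~\cite{BGU14}, and neither do redundant checks, under conditions on the graph~\cite{BA15}. Ghazi and Lee~\cite{GL14} bounded the Sherali--Adams and Lasserre hierarchies on random LDPC codes. Exponential lower bounds for arbitrary linear and semidefinite relaxations were recently proved for constraint satisfaction and nearest-codeword problems~\cite{KL26,BI26}. These bounds are for suitably chosen hard instances. A converse to~\cite{FS05} has to hold for codes that are designed to be easy, and we know of no earlier result of this kind.

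\emph{Contribution:}
We say that a code of length $N$ with an LP-decoder is \emph{$\eps$-close to capacity} if both the gap to capacity and the failure probability are at most $\eps$. Under this assumption we prove the following, with constants that depend only on the channel.
\begin{enumerate}
\item \emph{Channels with bounded log-likelihood ratios.} Every Tanner code without hidden bits has local codes whose dimension and redundancy are both $\Omega(\eps^{-1/6})$. The program of~\cite{FS05} then has $N\exp(\Omega(\eps^{-1/6}))$ variables (Theorem~\ref{thm:main}). Nothing is assumed about degrees, girth, expansion, or the number of local codes.
\item \emph{Gaussian channel, arbitrary programs.} Every LP relaxation of every binary code, with any auxiliary variables, has $\Omega(N\eps^{-1/6}/\ln^3(1/\eps))$ inequalities (Theorem~\ref{thm:any}). In particular, programs of bounded size per bit do not achieve capacity.
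\item \emph{Gaussian channel, hidden bits.} Every Tanner graph with hidden bits has a local code of length $\Omega(\eps^{-1/18})$, or has $N\exp(\Omega(\eps^{-1/18}))$ local codes (Theorem~\ref{thm:hidden}).
\item \emph{Gaussian channel, trellises.} If there are no hidden bits, the variable degrees are at most $d$, and each local code has a trellis with at most $2^K$ states, then $d^5K^2=\Omega(\eps^{-1/6})$ (Theorem~\ref{thm:trellis}).
\end{enumerate}
Local codes of length $O(\eps^{-4})$ and variable degree $3$ suffice on all these channels (Proposition~\ref{prop:upper}). Hence the smallest program of the type used in~\cite{FS05} has size $\exp(\eps^{-\Theta(1)})$ per bit. We do not determine the exponent, and for arbitrary programs our bound is only polynomial.

The proofs share one plan. We degrade the channel slightly, to a point just past capacity. The posterior mean of the codeword is then a feasible point of the program, and its objective value is almost that of the transmitted codeword. Since the rate is near capacity, the posterior bits are almost uncorrelated. We show that a simple relaxation must therefore contain a perturbation of the posterior mean that beats the transmitted codeword.

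\paragraph{Organization.} Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:absorb} gives two lemmas on polytopes of local codes. Section~\ref{sec:bounded} deals with bounded channels, and Section~\ref{sec:gauss} with the Gaussian channel. Consequences and open problems appear in Section~\ref{sec:discussion}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Preliminaries}\label{sec:prelim}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\paragraph{Channels.}
We write bits as $\pm1$ and measure information in nats. A codeword $X$ is drawn uniformly from a code $\calC\subseteq\{\pm1\}^N$. It is sent over a memoryless binary-input output-symmetric channel of capacity $\capa>0$. The output is $Y$, and $\lambda\in\R^N$ is its vector of log-likelihood ratios. An ML codeword maximizes $\ip{\lambda}{x}$ over $\calC$.

A channel is \emph{bounded} if $|\lambda_i|\leqslant B$ for a constant $B$. The binary symmetric channel is an example. In the \emph{Gaussian channel} with signal-to-noise ratio $s>0$, the output $Y_i$ is normal with mean $sX_i$ and variance $s$, and $\lambda=2Y$. We consider only these two kinds of channels. In both, $\lambda_iX_i$ takes each sign with positive probability.

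All constants, including those in $O(\cdot)$ and $\Omega(\cdot)$, depend only on the channel. The parameter $\eps$ is assumed to be smaller than such a constant.

\paragraph{Tanner codes.}
A Tanner graph is a bipartite graph with variable nodes and $J$ local-code nodes, without isolated variable nodes. Each local-code node carries a binary linear code on its neighbors. The \emph{redundancy} of a linear code is its length minus its dimension. The Tanner code consists of the assignments that satisfy all the local codes. In a Tanner graph \emph{with hidden bits}, only $N$ of the variable nodes are transmitted, and the code is the projection on these nodes. There are no hidden bits unless we say so.

\paragraph{LP-decoding.}
A \emph{relaxation} of $\calC$ is a polytope $\calP$ with $\calC\subseteq\calP\subseteq[-1,1]^N$. It has \emph{size} $r$ if it is an affine image of a polyhedron defined by $r$ inequalities and any number of equations. Decoding \emph{fails} if $X$ is not the unique maximizer of $\ip{\lambda}{z}$ over $z\in\calP$.

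For a Tanner graph we always use the standard relaxation~\cite{FWK05,FS05}. It consists of the vectors whose restriction to each local code lies in the convex hull of that code. Hidden bits are then projected out. The standard relaxation is invariant under coordinatewise multiplication by codewords, so its failure probability does not depend on the transmitted codeword.

\begin{definition}\label{def:close}
A code $\calC$ with a relaxation $\calP$ is \emph{$\eps$-close to capacity} if $\ln|\calC|\geqslant N(\capa-\eps)$ and decoding fails with probability at most $\eps$.
\end{definition}

\begin{lemma}\label{lemma:basic}
If $(\calC,\calP)$ is $\eps$-close to capacity, then
\begin{align}
I(X;Y)&\geqslant N\capa-O(\eps N),\label{eqn:info}\\
\E\max_{z\in\calP}\ip{\lambda}{z-X}&=O(\sqrt\eps\,N).\label{eqn:value}
\end{align}
\end{lemma}
\begin{proof}
Let $p\leqslant\eps$ be the failure probability. Decoding fails if the signs of $\lambda$ form another codeword, so $p\geqslant e^{-O(N)}$. Fano's inequality gives $H(X|Y)\leqslant p\ln(e/p)+pN=O(\eps N)$, which proves~(\ref{eqn:info}). The maximum in~(\ref{eqn:value}) is zero when decoding succeeds, and it is always at most $2\norm{\lambda}_1$. Now apply the Cauchy--Schwarz inequality.
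\end{proof}

\paragraph{Posteriors.}
In each proof, $Z$ is a degraded version of $Y$, and $\mu$ is the law of $X$ given $Z$. The symbols $\E_\mu$, $\Var_\mu$ and $\Cov_\mu$ refer to a sample $x$ from $\mu$, with all other random variables held fixed. The posterior mean is $m\triangleq\E_\mu x$. Note that $m\in\conv(\calC)\subseteq\calP$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Absorbing Errors in a Local Polytope}\label{sec:absorb}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Our perturbations of $m$ will satisfy the local constraints only approximately. We repair them by moving slightly towards the center of the polytope.

The \emph{center} $o$ of a code is the average of its codewords. For a linear code $\calD$, it equals $1$ on the constant coordinates and $0$ elsewhere. A vector $\eta$ is \emph{compatible} with $\calD$ if it vanishes on the constant coordinates, and $\eta_i=\eta_l$ whenever $x_i=x_l$ for all $x\in\calD$.

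\begin{lemma}\label{lemma:absorb}
Let $\eta$ be compatible with a linear code $\calD$. Then $o+\eta\in\conv(\calD)$ if either (i)~$\norm{\eta}_1\leqslant1$, or (ii)~$\calD$ has redundancy at most $K$ and $\norm{\eta}_\infty\leqslant1/(2K+1)$.
\end{lemma}
\begin{proof}
Delete the constant coordinates, and keep one coordinate from each class of equal coordinates. This does not increase the redundancy. The remaining coordinates have mean zero and are orthonormal under the uniform distribution on $\calD$. In case~(i), $1+\ip{\eta}{x}$ is a probability density whose mean is $\eta$.

For~(ii), let $h(w)\triangleq\max_{x\in\calD}\ip{w}{x}$. By~(i), $h(w)\geqslant\norm{w}_\infty$. Some codeword agrees with the signs of $w$ on an information set, so $h(w)\geqslant\norm{w}_1-2K\norm{w}_\infty$. Hence $(2K+1)h(w)\geqslant\norm{w}_1$ for every $w$, and no hyperplane separates $\eta$ from $\calD$.
\end{proof}

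The next lemma states that a long code with small redundancy constrains only a few fractional coordinates.

\begin{lemma}\label{lemma:long}
Let $\calD$ be a linear code on a coordinate set $I$, with redundancy at most $K$. For every $F\subseteq I$ and every integer $M\geqslant2$, there is a set $F'\subseteq F$ with $|F\setminus F'|\leqslant MK$ and the following property. If $z_{I\setminus F'}\in\conv(\calD|_{I\setminus F'})$ and $|z_i|\leqslant1-2/M$ for all $i\in F'$, then $z\in\conv(\calD)$.
\end{lemma}
\begin{proof}
Let $\rk$ be the rank function of the columns of a parity-check matrix. Choose $F'\subseteq F$ to maximize $|F'|-M\rk(F')$. Comparison with $F$ gives $|F\setminus F'|\leqslant MK$. Comparison with $T\subseteq F'$ gives $|F'\setminus T|\geqslant M(\rk(F')-\rk(T))$. By Edmonds' theorem~\cite{Edm65}, these inequalities imply that $F'$ contains $M$ disjoint bases of its span.

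Fix $u\in\calD|_{I\setminus F'}$, and consider its extensions to $F'$. The values outside any one of the bases may be prescribed freely. Given $w\in\R^{F'}$, take the basis on which $w$ has the least $\ell_1$-norm. We obtain an extension $x$ with $\ip{w}{x}\geqslant(1-2/M)\norm{w}_1$. Thus $z_{F'}$ lies in the convex hull of the extensions of every $u$. Averaging over $u$ proves the lemma.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Local Codes on Bounded Channels}\label{sec:bounded}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

In this section the channel is bounded, and $Z$ is obtained from $Y$ by erasing each coordinate independently with probability $u$. We first bound the posterior correlations by the curvature of the conditional entropy. This device is well known (see e.g.,~\cite{Mon08}). The point here is that near capacity the curvature is small.

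\begin{lemma}\label{lemma:decor}
There are constants $c_0,c_1,v\in(0,1)$ with the following property. If $(\calC,\calP)$ is $\eps$-close to capacity and $\eps/c_0\leqslant t\leqslant1/2$, then for some $u\in[t,2t]$,
\[
\E\sum_{i\neq l}\Cov_\mu(x_i,x_l)^2=O(\eps N/t^2)
\qquad\text{and}\qquad
\E\sum_{i:\,\Var_\mu(x_i)\geqslant v}|\lambda_i|\geqslant c_1N.
\]
\end{lemma}
\begin{proof}
Let $\varphi(u)\triangleq H(X|Z)$. Write $Z_{\sim i}$ and $Z_{\sim il}$ for $Z$ without the indicated coordinates. The entropy is multilinear in the individual erasure probabilities, and therefore
\[
\varphi'(u)=\sum_iI(X_i;Y_i|Z_{\sim i})\leqslant N\capa,\qquad
\varphi''(u)=\sum_{i\neq l}I(Y_i;Y_l|Z_{\sim il})\geqslant0.
\]
The function $N\capa-\varphi'$ is nonnegative and nonincreasing. By~(\ref{eqn:info}), its integral over $[0,1]$ is $O(\eps N)$. Hence $N\capa-\varphi'(t)=O(\eps N/t)$, and some $u\in[t,2t]$ satisfies $\varphi''(u)=O(\eps N/t^2)$. If $c_0$ is small, then also $\varphi'(u)\geqslant N\capa/2$.

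The conditional mean of $\tanh(\lambda_i/2)$ given $X$ is a fixed positive multiple of $X_i$. Apply Pinsker's inequality to the product of two such variables. We get
\[
\E\Cov(X_i,X_l|Z_{\sim il})^2=O\big(I(Y_i;Y_l|Z_{\sim il})\big).
\]
The covariance of two signs with joint law $p$ is $4(p_{++}p_{--}-p_{+-}p_{-+})$. Observing $Z_i$ and $Z_l$ multiplies $p$ by a product of two weights, each between $e^{-B}$ and $e^{B}$, and renormalizes it. This changes the covariance by a bounded factor, and the first claim follows.

Next, $\sum_iH(X_i|Z_{\sim i})\geqslant\varphi'(u)\geqslant N\capa/2$. Thus the expected number of indices with $\Var(X_i|Z_{\sim i})=\Omega(1)$ is $\Omega(N)$. Observing $Z_i$ changes this variance by a bounded factor. By channel symmetry, $|\lambda_i|$ is independent of $Z_{\sim i}$. The second claim follows.
\end{proof}

\begin{proposition}\label{prop:red}
Suppose that a Tanner code without constant coordinates is $\eps$-close to capacity on a bounded channel. If every local code has redundancy at most $K$, where $K\geqslant1$, then $K=\Omega(\eps^{-1/6})$.
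\end{proposition}
\begin{proof}
Assume that $\eps\leqslant c_3K^{-6}$. We construct a point of $\calP$ that contradicts~(\ref{eqn:value}). Let
\[
M\triangleq\lceil8/v\rceil,\qquad\gamma\triangleq\frac1{2MK},\qquad t\triangleq\frac{c_2}{K},\qquad\tau\triangleq\frac{c_2}{K^2},\qquad a\triangleq2K\tau,
\]
where $c_2<v/2$ and then $c_3$ are small constants. Take $u$ from Lemma~\ref{lemma:decor}, and define
\[
F\triangleq\{i\mid\Var_\mu(x_i)\geqslant v\},\qquad
G\triangleq\{i\in F\mid|\Cov_\mu(x_i,x_l)|\leqslant\tau\text{ for all }l\neq i\}.
\]
Let $z^0_i\triangleq m_i+\gamma\sign(\lambda_i)\Var_\mu(x_i)$ for $i\in G$, and $z^0_i\triangleq m_i$ otherwise. Let $z\triangleq(1-a)z^0$.

\emph{Feasibility.} Fix a local code $\calD$ on a coordinate set $I$. Apply Lemma~\ref{lemma:long} to $F\cap I$, and let $I'\triangleq I\setminus F'$. For $i\in F$ we have $|z_i|\leqslant1-v/2+\gamma\leqslant1-2/M$. It therefore suffices to show that $z_{I'}\in\conv(\calD|_{I'})$.

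Since $|G\cap I'|\leqslant MK$, the function
\[
1+\gamma\sum_{i\in G\cap I'}\sign(\lambda_i)(x_i-m_i)
\]
is a probability density with respect to $\mu$. Let $p\in\conv(\calD|_{I'})$ be the mean of $x_{I'}$ under this density. Then
\[
p_l=m_l+\gamma\sum_{i\in G\cap I'}\sign(\lambda_i)\Cov_\mu(x_i,x_l),
\]
so $\eta\triangleq z^0_{I'}-p$ satisfies $\norm{\eta}_\infty\leqslant\gamma MK\tau=\tau/2$.

The code $\calD|_{I'}$ has redundancy at most $K$ and no constant coordinates. If two of its coordinates are always equal, then their covariance equals their variance. Since $\tau<v$, neither belongs to $G$. Hence $\eta$ is compatible with $\calD|_{I'}$. Now
\[
z_{I'}=(1-a)p+a\cdot\frac{(1-a)\eta}{a},\qquad\Big\lVert\frac{(1-a)\eta}{a}\Big\rVert_\infty\leqslant\frac1{4K}.
\]
Lemma~\ref{lemma:absorb}(ii) gives $z_{I'}\in\conv(\calD|_{I'})$. We conclude that $z\in\calP$.

\emph{Objective value.} If coordinate $i$ is not erased, then $\lambda_i$ is a function of $Z$, so it contributes zero to $\E\ip{\lambda}{X-m}$. Hence $\E\ip{\lambda}{X-m}\leqslant4BtN$. By Lemma~\ref{lemma:decor} and Markov's inequality,
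\[
\E|F\setminus G|=O\big(\eps N/(t\tau)^2\big)=O(c_3N/c_2^4).
\]
This is at most $c_1N/(2B)$ if $c_3$ is small. Therefore, for small $c_2$,
\[
\E\ip{\lambda}{z-X}\geqslant\gamma vc_1N/2-4BtN-aBN=\Omega(N/K).
\]
Since $\sqrt\eps\leqslant\sqrt{c_3}/K$, this contradicts~(\ref{eqn:value}) when $c_3$ is small.
\end{proof}

Shortening extends the proposition to local codes of small dimension, and allows a few arbitrary local codes.

\begin{theorem}[size of local codes]\label{thm:main}
Suppose that a Tanner code is $\eps$-close to capacity on a bounded channel. For some $K=\Omega(\eps^{-1/6})$, the local codes whose dimension and redundancy both exceed $K$ have total dimension at least $\eps N$. In particular, the total number of local codewords is $N\exp(\Omega(\eps^{-1/6}))$.
\end{theorem}
\begin{proof}
We prove the contrapositive statement. Let $K\geqslant1$, and assume that these local codes have total dimension less than $\eps N$. We show that $K=\Omega(\eps^{-1/6})$.

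Let $E$ be the union of their coordinate sets. While some local code of dimension at most $K$ has more than $2K/\capa$ coordinates outside $E$, add its coordinates to $E$. Each such step adds at most $K$ to $H(X_E)$. Finally, add every coordinate that is determined by $X_E$. At the end,
\[
H(X_E)\leqslant\eps N+\capa|E|/2.
\]
Since $I(X;Y)\leqslant H(X_E)+\capa(N-|E|)$, inequality~(\ref{eqn:info}) gives $|E|=O(\eps N)\leqslant N/2$.

Shorten the code by fixing the bits in $E$ to $1$. The result is a Tanner code of length $N'=N-|E|$ without constant coordinates. The logarithm of its cardinality is $\ln|\calC|-H(X_E)\geqslant N'(\capa-4\eps)$. Its standard relaxation is a face of $\calP$ that contains the all-ones codeword, so its failure probability is at most $\eps$. Each shortened local code has length at most $2K/\capa$ or redundancy at most $K$. Proposition~\ref{prop:red} gives $2K/\capa=\Omega(\eps^{-1/6})$, as required.

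For the last claim, a code of dimension $k>K\geqslant2$ has at least $k\cdot2^K/K$ codewords. The total is thus at least $\eps N2^K/K$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Auxiliary Variables on the Gaussian Channel}\label{sec:gauss}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

An auxiliary variable may be correlated with many bits, and moving all of them along $\sign(\lambda)$ may push it out of range. On the Gaussian channel we move instead along a part of the noise that is independent of the posterior.

Throughout this section $(\calC,\calP)$ is $\eps$-close to capacity, and $t\triangleq\eps^{1/3}$. Let $Z$ be the output at signal-to-noise ratio $s-t$, coupled to $Y$ by
\[
Y=Z+tX+\sqrt t\,g,
\]
where $g$ is a standard Gaussian vector independent of $(X,Z)$. Then $X\to Y\to Z$ is a Markov chain. We fix the constants $\sigma\triangleq\E(1-\tanh^2Y_1)\in(0,1)$ and $\delta\triangleq\sigma^2/800$. Let $o$ be the center of $\calC$. All three theorems of this section are proved by contradicting the following lemma.

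\begin{lemma}\label{lemma:noPerturb}
There is a constant $A\geqslant1$ such that no random vector $\zeta$ satisfies
\[
\E[\zeta|X,Z]=0,\qquad\E\ip{g}{\zeta}\geqslant\sigma N/2,\qquad(1-t)(m+A\sqrt t\,\zeta)+t\,o\in\calP\ \text{ almost surely.}
\]
\end{lemma}
\begin{proof}
Let $z$ denote the point in the third condition. We have $\E\ip{Y}{X-m}=t\,\E(N-\norm{m}_2^2)\leqslant tN$ and $\E\ip{Y}{\zeta}=\sqrt t\,\E\ip{g}{\zeta}$. For a large constant $A$, it follows that
\[
\E\ip{Y}{z-X}\geqslant(1-t)At\sigma N/2-tN-2t\,\E\norm{Y}_1\geqslant tN.
\]
This contradicts~(\ref{eqn:value}), because $\sqrt\eps=t^{3/2}$.
\end{proof}
\noindent By convexity, the third condition holds whenever $m+A\sqrt t\,\zeta\in\calP$.

\subsection{Tails of the posterior}

Let $\bar x_i\triangleq\tanh Z_i$, and let $D$ be the diagonal matrix with entries $1-\bar x_i^2$. The number $\E D_{ii}$ is the minimum mean-square error of a uniform bit at ratio $s-t$, so $\E D_{ii}\geqslant\sigma$. With a further independent standard Gaussian vector $g'$, define
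\[
U_i\triangleq\sqrt t\,(X_i-\bar x_i)+g_i+\sqrt t\,\bar x_ig'_i.
\]
Given $(X,Z)$, the vector $U$ is Gaussian with covariance $(1+t)\mathrm{Id}-tD$. Let $\calE=\calE(Z)$ be the relative entropy of the law of $U$ given $Z$ with respect to $\mathcal N(0,(1+t)\mathrm{Id})$. The following is a conditional form of the fact that good codes induce nearly optimal output distributions~\cite{SV97}.

\begin{lemma}\label{lemma:div}
$\E\,\calE=O(t^3N)$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:div}.
\end{proof}

The next lemma turns this into a tail bound that holds in every direction of a large subspace. The orthogonal projection on a subspace $V$ is denoted by $\Pi$.

\begin{lemma}\label{lemma:tails}
There are a constant $C_1$ and a subspace $V=V(Z)\subseteq\R^N$ with the following properties. Let $W$ be any discrete function of $(X,Z)$. Let $\tilde x\triangleq x-\E_\mu[x|W]$ and $\Gamma\triangleq\E_\mu\tilde x\tilde x^T$. Then:
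\begin{enumerate}
\item[(a)] $\Pi\Gamma\Pi\preceq2\,\mathrm{Id}$.
\item[(b)] If $\rho\geqslant1$, $w\in V$ and $\norm{w}_2\leqslant\rho\sqrt t$, then $\E_\mu(|\ip{w}{\tilde x}|-1)_+\leqslant C_1\rho^4t^{3/2}$.
\item[(c)] If $H(W|Z)\leqslant\delta tN$, then $\E\tr(\Pi\Gamma)\geqslant0.9\,\sigma N$.
\end{enumerate}
\end{lemma}
\begin{proof}
Condition on $Z$. Call a unit vector $w$ \emph{bad} if the relative entropy of $\ip{w}{U}$ with respect to $\mathcal N(0,1+t)$ exceeds $C_2t^3$. Let $V$ be the orthogonal complement of a maximal orthonormal family of bad vectors. Relative entropy with respect to a product measure is superadditive, so the family has at most $\calE/(C_2t^3)$ members. By Lemma~\ref{lemma:div}, a large constant $C_2$ gives $\E(N-\dim V)\leqslant\delta N$.

Let $w\in V$ be a unit vector. It is not bad. The relative entropy of $\ip{w}{U}$ is at least $(q-1-\ln q)/2$, where $q$ is its second moment divided by $1+t$. Together with Pinsker's inequality, this gives
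\begin{equation}\label{eqn:tests}
\E[\ip{w}{U}^2|Z]=1+t+O(t^{3/2}),\qquad\E[\cos\ip{w}{U}|Z]=e^{-(1+t)/2}+O(t^{3/2}).
\end{equation}
Let $y\triangleq\sqrt t\,\ip{w}{x-\bar x}$ and $\alpha\triangleq t\,w^TDw\in[0,t]$. The variable $\ip{w}{U}$ is distributed as $y$ plus an independent Gaussian of variance $1+t-\alpha$. Hence
\[
\E_\mu y^2=\alpha+O(t^{3/2}),\qquad\E_\mu\cos y=e^{-\alpha/2}+O(t^{3/2}).
\]
The first equality proves~(a), since $t\,w^T\Gamma w\leqslant\E_\mu y^2$.

Let $\psi(y)\triangleq y^2/2-1+\cos y$. The terms of order $\alpha$ cancel, so $\E_\mu\psi(y)=O(t^{3/2})$. The function $\psi$ is even and convex, and is within constant factors of $\min(y^2,y^4)$. Let $\tilde y\triangleq y-\E_\mu[y|W]=\sqrt t\,\ip{w}{\tilde x}$. By Jensen's inequality,
\[
\E_\mu\psi(\tilde y)\leqslant\E_\mu\psi(2y)=O(t^{3/2}).
\]
Since $(\rho|\tilde y|-1)_+\leqslant\rho^4\min(\tilde y^2,\tilde y^4)$, we obtain~(b).

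For~(c) we compare differential entropies, still conditioned on $Z$. Let $h_0\triangleq\frac12\dim V\cdot\ln(2\pi e(1+t))$. The relative entropy of $\Pi U$ is at most $\calE$, and~(\ref{eqn:tests}) gives its second moment. Hence
\[
h(\Pi U)\geqslant h_0-\calE-O(t^{3/2}N).
\]
The average covariance of $U$ given $W$ is $(1+t)\mathrm{Id}+t(\Gamma-D)$. The Gaussian bound on entropy therefore gives
\[
h(\Pi U|W)\leqslant h_0+\frac{t}{2(1+t)}\big(\tr(\Pi\Gamma)-\tr(\Pi D)\big).
\]
The two entropies differ by at most the entropy $H_\mu(W)$ of $W$ under $\mu$. Thus
\[
\tr(\Pi\Gamma)\geqslant\tr(\Pi D)-\tfrac4t\big(\calE+H_\mu(W)\big)-O(\sqrt t\,N).
\]
The expectation of the right side is at least $(\sigma-5\delta-O(\sqrt t))N$, which proves~(c).
\end{proof}

We also need to modify $g$ so that it satisfies many constraints at once. The idea comes from partial coloring in discrepancy theory~\cite{Rot17}. We use two published inequalities for the standard Gaussian measure. The measure of an intersection of centrally symmetric closed convex sets is at least the product of their measures~\cite{Roy14}. A probability measure with relative entropy $L$ can be coupled to the Gaussian measure with mean squared distance at most $2L$~\cite{Tal96}.

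\begin{lemma}\label{lemma:select}
Let $\calS_1,\ldots,\calS_k$ be centrally symmetric closed convex subsets of a subspace $V\subseteq\R^N$. Suppose that $q_j\triangleq\Pr\{\Pi g\notin\calS_j\}\leqslant1/2$ and $\sum_jq_j\leqslant\delta N/2$. There is a random vector $\xi\in\bigcap_j\calS_j$, generated from $\Pi g$ and independent randomness, such that $\E\xi=0$ and
\[
\E\ip{g}{\Gamma\xi}\geqslant\tr(\Pi\Gamma)-\sigma N/10
\]
for every symmetric matrix $\Gamma$ with $0\preceq\Pi\Gamma\Pi\preceq2\,\mathrm{Id}$.
\end{lemma}
\begin{proof}
The intersection has Gaussian measure at least $e^{-\delta N}$ in $V$. Let $\xi$ have the Gaussian law conditioned on it. This law is symmetric, and its relative entropy is at most $\delta N$. Couple $\xi$ to $\Pi g$ so that $\E\norm{\xi-\Pi g}_2^2\leqslant2\delta N$. The vector $g-\Pi g$ is independent of $\xi$, so
\[
\E\ip{g}{\Gamma\xi}=\tr(\Pi\Gamma)+\E\ip{\Pi\Gamma\Pi g}{\xi-\Pi g}\geqslant\tr(\Pi\Gamma)-2\sqrt N\sqrt{2\delta N}.\qedhere
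\]
\end{proof}
\noindent We always apply this lemma conditionally on $Z$, to sets that depend only on $Z$. Then $\E[\xi|X,Z]=0$.

\subsection{Arbitrary linear programs}

\begin{theorem}[size of any relaxation]\label{thm:any}
Let $\calC$ be a binary code, not necessarily linear, with a relaxation of size $r$. If they are $\eps$-close to capacity on the Gaussian channel, then
\[
r=\Omega\big(N\eps^{-1/6}/\ln^3(1/\eps)\big).
\]
\end{theorem}
\begin{proof}
Assume that $r\leqslant cNt^{-1/2}/\ln^3(1/\eps)$ for a small constant $c$. Write $\calP$ as the image of a polyhedron $Q$ with inequalities $b_j\geqslant0$, for $1\leqslant j\leqslant r$. Choose a preimage $\omega(x)\in Q$ of each codeword. Write $b_j(x)$ for $b_j(\omega(x))$, and let $\bar b_j\triangleq\E_\mu b_j$. Set
\[
\theta\triangleq2\sqrt{\ln(1/\eps)},\qquad\rho\triangleq2A\theta,\qquad M\triangleq(C_1\rho^4t^{3/2})^{-1}.
\]

We let $W$ record the unusually large slacks. Namely, $W=(W_1,\ldots,W_r)$, where $W_j\triangleq\lfloor b_j(x)/(M\bar b_j)\rfloor$, and $W_j\triangleq0$ if $\bar b_j=0$. Each $W_j$ is a nonnegative integer with $\E_\mu W_j\leqslant1/M$, so its entropy is at most $(2+\ln M)/M$. For small $c$ we get $H(W|Z)\leqslant\delta tN$, and all parts of Lemma~\ref{lemma:tails} apply.

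The remainder $f_j\triangleq b_j-M\bar b_jW_j$ lies in $[0,M\bar b_j]$ and has mean at most $\bar b_j$. Since $\tilde x$ is orthogonal to every function of $W$,
\[
u_j\triangleq\Pi\,\E_\mu[b_j\tilde x]=\Pi\,\E_\mu[f_j\tilde x].
\]
For $w\in V$ of norm $\rho\sqrt t$, Lemma~\ref{lemma:tails}(b) gives
\[
|\ip{w}{u_j}|\leqslant\E_\mu f_j+M\bar b_j\,\E_\mu(|\ip{w}{\tilde x}|-1)_+\leqslant2\bar b_j.
\]
Hence $A\theta\sqrt t\,\norm{u_j}_2\leqslant\bar b_j$.

Apply Lemma~\ref{lemma:select} to the slabs $\{\xi\in V\mid|\ip{\xi}{u_j}|\leqslant\theta\norm{u_j}_2\}$, for which $q_j\leqslant2\eps^2$. Define
\[
\omega^*\triangleq\E_\mu\big[\omega(x)\,(1+A\sqrt t\,\ip{\xi}{\tilde x})\big].
\]
This is an affine combination of points of $Q$, so it satisfies the equations of $Q$. Also $b_j(\omega^*)=\bar b_j+A\sqrt t\,\ip{\xi}{u_j}\geqslant0$. Thus $\omega^*\in Q$, and its image $m+A\sqrt t\,\Gamma\xi$ lies in $\calP$. By Lemmas~\ref{lemma:tails} and~\ref{lemma:select}, $\E\ip{g}{\Gamma\xi}\geqslant0.8\,\sigma N$. The vector $\zeta=\Gamma\xi$ contradicts Lemma~\ref{lemma:noPerturb}.
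\end{proof}

\subsection{Tanner graphs with hidden bits}

\begin{theorem}[hidden bits]\label{thm:hidden}
Consider a Tanner graph with hidden bits that has $J$ local codes, each of length at most $\Delta$. If its code is $\eps$-close to capacity on the Gaussian channel, then
\[
\Delta\,\big(\Delta+\ln(2+J/N)\big)^2=\Omega(\eps^{-1/6}).
\]
\end{theorem}
\begin{proof}
Assume that the left side is at most $ct^{-1/2}$ for a small constant $c$. Choose a map $\chi$, linear over $\mathbb F_2$, that extends each codeword to a valid assignment of all the variable nodes. Let $\hat o$ be the center of $\chi(\calC)$. Use Lemma~\ref{lemma:tails} with constant $W$, so that $\tilde x=x-m$.

Let $I_j$ be the coordinate set of the $j$th local code. Let $L_j\subseteq V$ be the span of the vectors $\Pi\,\E_\mu[\chi_i(x)\tilde x]$ for $i\in I_j$. Let $\calS_j$ consist of the vectors in $V$ whose projection on $L_j$ has norm at most $\theta$. Since $\dim L_j\leqslant\Delta$, we have $q_j\leqslant2^{\Delta/2}e^{-\theta^2/4}$. Hence Lemma~\ref{lemma:select} applies with some $\theta\geqslant1$ such that $\theta^2=O(\Delta+\ln(2+J/N))$. Define
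\[
\hat z\triangleq(1-t)\,\E_\mu\big[\chi(x)(1+A\sqrt t\,\ip{\xi}{\tilde x})\big]+t\,\hat o.
\]
The transmitted part of $\hat z$ is $(1-t)(m+A\sqrt t\,\Gamma\xi)+t\,o$. To contradict Lemma~\ref{lemma:noPerturb}, it suffices to show that $\hat z$ satisfies each local constraint.

Fix $j$, and let $\calD$ be the projection of $\chi(\calC)$ on $I_j$. It is a linear subcode of the local code, with center $o_j\triangleq\hat o_{I_j}$. The coordinates of $\hat z$ in $I_j$ do not change if $\xi$ is replaced by its projection $\xi_j$ on $L_j$. The signed measure $(1+A\sqrt t\,\ip{\xi_j}{\tilde x})\mu$ has total mass $1$. By Lemma~\ref{lemma:tails}(b), its negative part has mass $\nu\leqslant C_1(A\theta)^4t^{3/2}$. For small $c$, this gives $(\Delta+1)\nu\leqslant t$.

The mean of $\chi_{I_j}$ under this signed measure is $(1+\nu)p-\nu q$ for some $p,q\in\conv(\calD)$. With $\nu'\triangleq(1-t)\nu$, we get
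\[
\hat z_{I_j}=(1-t+\nu')\,p+(t-\nu')\Big(o_j+\frac{\nu'}{t-\nu'}(o_j-q)\Big).
\]
The vector $o_j-q$ is compatible with $\calD$ and has $\ell_1$-norm at most $\Delta$. Lemma~\ref{lemma:absorb}(i) gives $\hat z_{I_j}\in\conv(\calD)$, as required.
\end{proof}

\subsection{Local codes with small trellises}

A local code of large dimension and redundancy may still have a small trellis, as a convolutional code does. Its polytope is then the projection of a small flow polytope. We handle this case by showing that a state says little about a long block of bits. The argument is modeled on the rounding of first-order phase transitions by disorder~\cite{AW90}.

\begin{lemma}\label{lemma:state}
Let $S$ be a function of $X$ with at most $4^K$ values, where $K\geqslant1$. For every set $I$ of coordinates,
\[
\E\,\norm{\E[X_I|S,Z]-m_I}_2^2=O(K\sqrt{|I|}).
\]
\end{lemma}
\begin{proof}
Vary the signal-to-noise ratio $u$ on $I$ around $u_0=s-t$. We have $H(S|Z)=H(S)-I(X;Z)+I(X;Z|S)$. The derivative of mutual information in $u$ is half the minimum mean-square error on $I$~\cite{GSV05}. Hence the quantity in the lemma equals $-2\frac{d}{du}H(S|Z)$ at $u_0$.

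Let $\ell\triangleq-\ln\Pr_{u_0}(S|Z)$. Then $\E_u\ell\geqslant H_u(S|Z)$, with equality at $u_0$, so both sides have the same derivative there. By the Cauchy--Schwarz inequality, the square of this derivative is at most $\E\ell^2$ times the Fisher information of $(X,Z)$ about $u$. The Fisher information is $|I|\,(1/u_0+1/(2u_0^2))$. Finally, $\Pr\{\ell>K\ln4+y\}\leqslant e^{-y}$, so $\E\ell^2=O(K^2)$.
\end{proof}

\begin{theorem}[trellis complexity]\label{thm:trellis}
Consider a Tanner code with variable degrees at most $d$. Suppose that each local code has, in some order of its coordinates, a trellis with at most $2^K$ states at each time, where $K\geqslant1$. If the code is $\eps$-close to capacity on the Gaussian channel, then $d^5K^2=\Omega(\eps^{-1/6})$.
\end{theorem}
\begin{proof}
Let $\kappa\triangleq c'/d$ and $n\triangleq\lceil C'd^4K^2\rceil$, and assume that $d^5K^2\leqslant ct^{-1/2}$. The constant $c'$ is chosen small, then $C'$ large, and then $c$ small.

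Cut every trellis of length at least $2n$ into segments of lengths between $n$ and $2n$. This produces at most $dN/n$ segments. A shorter trellis forms a single segment. Fix a path for each local codeword. For a segment $I$, let $S$ be the pair of states at its two ends. Note that $S$ is constant if the trellis was not cut. Let $\tilde x_I\triangleq x_I-\E_\mu[x_I|S]$, and write
\[
\Cov_\mu(x_I)=\Gamma_I+R_I,\qquad\Gamma_I\triangleq\E_\mu\tilde x_I\tilde x_I^T,\qquad R_I\succeq0.
\]
By Lemma~\ref{lemma:state}, $\E\sum_I\tr R_I=O(dKN/\sqrt n)$.

Let $\Xi$ be the positive part of the symmetric matrix $D-\Cov_\mu(x)$. Given $Z$, the covariance of $U$ is $(1+t)\mathrm{Id}-t(D-\Cov_\mu(x))$. If its eigenvalues are $(1+t)q_k$, then
\[
\calE\geqslant\tfrac12\sum_k(q_k-1-\ln q_k)\geqslant\tfrac14\sum_k(1-q_k)_+^2\geqslant\tfrac{t^2}{16}\tr(\Xi^2).
\]
By Lemma~\ref{lemma:div} and the Cauchy--Schwarz inequality, $\E\tr\Xi=O(\sqrt t\,N)$.

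Let $T_I$ be the span of the eigenvectors of $\Gamma_I$ with eigenvalues below $\kappa$. We have $\Gamma_I\succeq D_I-\Xi_I-R_I$, where $D_I$ and $\Xi_I$ are principal submatrices. If a unit vector $w\in T_I$ is supported on the coordinates with $D_{ii}\geqslant2\kappa$, then $w^T(\Xi_I+R_I)w\geqslant\kappa$. Hence
\[
\dim T_I\leqslant|\{i\in I\mid D_{ii}<2\kappa\}|+\tr(\Xi_I+R_I)/\kappa.
\]
Also, $\Pr\{D_{ii}<2\kappa\}\leqslant2\kappa\,\E\cosh^2Z_i=O(\kappa)$. Each coordinate lies in at most $d$ segments, so
\[
\E\sum_I\dim T_I=O\Big(d\kappa+\frac{d\sqrt t}{\kappa}+\frac{dK}{\kappa\sqrt n}\Big)N\leqslant N/4.
\]

Apply Lemma~\ref{lemma:select} to the subspace $\{\xi\mid\xi_I\perp T_I\text{ for all }I\}$, to the slabs $|\xi_i|\leqslant\theta$ with a large constant $\theta$, and to $\Gamma=\mathrm{Id}$. We get $\E\ip{g}{\xi}\geqslant3N/4-N/10$. It remains to show that $m+A\sqrt t\,\xi\in\calP$.

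For each segment there is a vector $w$ with $\Gamma_Iw=A\sqrt t\,\xi_I$ and $\norm{w}_2\leqslant A\theta\sqrt{2nt}/\kappa$. Then $|\ip{w}{\tilde x_I}|\leqslant4A\theta n\sqrt t/\kappa\leqslant1$. Thus $1+\ip{w}{\tilde x_I}$ is a probability density with respect to $\mu$. Under this density, $x_I$ has mean $m_I+A\sqrt t\,\xi_I$, and $S$ has the same law as under $\mu$. Consecutive segments therefore agree on the law of their common state, and their path distributions can be concatenated as a Markov chain. This gives a distribution on each local code with the required mean. The vector $\zeta=\xi$ contradicts Lemma~\ref{lemma:noPerturb}.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Discussion}\label{sec:discussion}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\paragraph{Tightness.}
The following upper bound is essentially due to Feldman and Stein~\cite{FS05}. We include a proof that makes the dependence on $\eps$ explicit and covers the Gaussian channel.

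\begin{proposition}\label{prop:upper}
On a bounded or Gaussian channel there are arbitrarily long Tanner codes that are $\eps$-close to capacity, with variable degree $3$ and local codes of length $O(\eps^{-4})$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}
\noindent Thus Theorems~\ref{thm:main}, \ref{thm:hidden} and~\ref{thm:trellis} are tight up to the power of $\eps$.

\paragraph{Local-optimality and iterative decoding.}
A locally-optimal codeword is the unique optimum of the standard relaxation~\cite{EH11}, and strong local-optimality implies local-optimality~\cite{HE12}. Our bounds therefore apply at every level of the two hierarchies of~\cite{HE12}. On a bounded channel, no choice of height, weights or degree compensates for simple local codes.

\paragraph{Particular codes.}
A single parity-check has redundancy $1$. By Theorem~\ref{thm:main}, LP-decoding of LDPC codes stays a fixed distance from the capacity of each bounded channel. This holds for all degree distributions, with or without spatial coupling, and even if every redundant parity-check is added. Local Hamming or BCH codes of any length need $\Omega(\eps^{-1/6})$ check bits.

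Goela, Korada and Gastpar~\cite{GKG10} showed that LP-decoding on the sparse factor graph of a polar code achieves the capacity of the erasure channel. That graph has $O(N\ln N)$ local codes of length at most $3$. On the Gaussian channel, Theorem~\ref{thm:hidden} forces $\eps=\Omega((\ln\ln N)^{-12})$ for this graph.

The erasure channel is neither bounded nor Gaussian, and our bounds are false for it. There, LP-decoding of LDPC codes is equivalent to iterative decoding~\cite{FWK05}, and so achieves capacity.

\paragraph{Open problems.}
We expect that the bound in Theorem~\ref{thm:any} can be improved to $N\exp(\eps^{-\Omega(1)})$, but we have not proved this. The obstacle is that Lemma~\ref{lemma:tails} controls only events whose probability is polynomial in $\eps$. It is also open whether the results of Section~\ref{sec:gauss} hold on the binary symmetric channel, or for semidefinite programs.

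%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}\label{sec:conclusion}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

We proved a converse to the theorem that LP-decoding achieves capacity. On every bounded channel, a Tanner code that is $\eps$-close to capacity needs $\exp(\eps^{-\Omega(1)})$ local codewords per bit, and $\exp(\eps^{-O(1)})$ suffice.

On the Gaussian channel, hidden bits do not remove the need for long local codes, unless there are exponentially many local codes per bit. With bounded variable degrees and no hidden bits, local trellises need exponentially many states. On that channel, no family of linear programs of bounded size per bit achieves capacity, whatever the code.

\appendix
\section{Proof of Lemma~\ref{lemma:div}}\label{app:div}

Let $U^\circ\triangleq\sqrt t\,(X-\bar x)+g$. Adding the independent noise $\sqrt t\,\bar x_ig_i'$ maps $U^\circ$ to $U$, and maps $\mathcal N(0,\mathrm{Id}+tD)$ to $\mathcal N(0,(1+t)\mathrm{Id})$. By data processing,
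\begin{equation}\label{eqn:div}
\E\,\calE\leqslant-h(U^\circ|Z)+\sum_i\E\Big[\frac12\ln\big(2\pi(1+tD_{ii})\big)+\frac{(U_i^\circ)^2}{2(1+tD_{ii})}\Big].
\end{equation}
The $i$th summand is invariant under a change of sign of $(X_i,Z_i,g_i)$. Hence its expectation does not depend on the law of $X$. Given $Z$, the vectors $U^\circ$ and $Y$ determine each other. Let $\capa'$ be the capacity at ratio $s-t$. By~(\ref{eqn:info}),
\[
h(U^\circ|Z)-h(g)=I(X;Y)-I(X;Z)\geqslant N(\capa-\capa')-O(\eps N).
\]
For independent uniform bits, the left side equals $N(\capa-\capa')$. Therefore $\E\,\calE\leqslant Ne_1+O(\eps N)$, where $e_1$ is the right side of~(\ref{eqn:div}) for a single uniform bit. Since $\eps=t^3$, it remains to show that $e_1=O(t^3)$.

For a single uniform bit, $e_1$ is the average over $Z_1$ of the relative entropy of $U_1^\circ$ with respect to $\mathcal N(0,1+tD_{11})$. Fix $Z_1$. The variable $y\triangleq\sqrt t\,(X_1-\bar x_1)$ has mean $0$ and variance $tD_{11}$, and $|y|\leqslant2\sqrt t$. Let $y'$ be Gaussian with the same mean and variance. Let $p$, $p'$ and $\phi$ be the densities of $y+g_1$, $y'+g_1$ and $g_1$. Expansion in Hermite polynomials gives
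\[
\int\frac{(p-p')^2}{\phi}=\sum_{k\geqslant3}\frac{(\E y^k-\E y'^k)^2}{k!}=O(t^3).
\]
Moreover, $p'\geqslant\phi/\sqrt2$. The relative entropy is at most $\int(p-p')^2/p'=O(t^3)$, and the lemma follows.\qed

\section{Proof of Proposition~\ref{prop:upper}}\label{app:upper}

The code is the intersection of an expander code and a product of short codes. Assume that the all-ones word is sent. For $z\in\calP$, let $f\triangleq(\mathbf 1-z)/2\in[0,1]^N$. Decoding succeeds if $\ip{\lambda}{f}>0$ whenever $f\neq0$.

\emph{The expander code.} Let $\Delta_1\triangleq\lceil36\eps^{-4}\rceil$ and $d_1\triangleq\eps^2\Delta_1$. Place the bits on the edges of a $\Delta_1$-regular graph on $n=2N/\Delta_1$ vertices whose second eigenvalue is at most $3\sqrt{\Delta_1}\leqslant d_1/2$. Such graphs exist for all large even $n$~\cite{Fri08}. At each vertex use a linear code of distance at least $d_1$ and redundancy at most $\eps\Delta_1/4$. It exists by the Gilbert--Varshamov bound. The total redundancy is at most $\eps N/2$.

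Let $y_u$ be the sum of $f$ over the edges at vertex $u$. The local distance gives $d_1f_e\leqslant y_u$ for every edge $e$ at $u$. Hence $d_1y_u\leqslant\sum_{u'\sim u}y_{u'}$, and
\[
d_1\norm{y}_2^2\leqslant\Delta_1\norm{y}_1^2/n+(d_1/2)\norm{y}_2^2.
\]
Also $2d_1\norm{f}_2^2\leqslant\norm{y}_2^2$ and $\norm{y}_1=2\norm{f}_1$. Together these give
\begin{equation}\label{eqn:spread}
\norm{f}_2\leqslant\frac{\sqrt2}{\eps^2\sqrt N}\,\norm{f}_1.
\end{equation}

\emph{The short codes.} Take $N$ divisible by $\Delta_0\triangleq\lceil\eps^{-3}\rceil$, and split the bits into blocks of length $\Delta_0$. On each block impose a linear code of rate at least $\capa-\eps/2$. Call a block \emph{good} if the transmitted local codeword is more likely than every other one by a factor of at least $e$. By Gallager's random-coding bound~\cite{Gal68}, in which this margin costs a constant factor, the code can be chosen so that a block is bad with probability at most $e^{1-\Omega(\eps^2\Delta_0)}=e^{-\Omega(1/\eps)}$. The whole code has rate at least $\capa-\eps$.

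On a good block $I$, we have $\ip{\lambda_I}{f_I}\geqslant\norm{f_I}_1/\Delta_0$. Let $L_i\triangleq1+|\lambda_i|$ on the bad blocks, and $L_i\triangleq0$ elsewhere. By~(\ref{eqn:spread}),
\[
\ip{\lambda}{f}\geqslant\frac{\norm{f}_1}{\Delta_0}-\ip{L}{f}\geqslant\norm{f}_1\Big(\frac1{\Delta_0}-\frac{\sqrt2\,\norm{L}_2}{\eps^2\sqrt N}\Big).
\]
The Cauchy--Schwarz inequality gives $\E\norm{L}_2^2\leqslant Ne^{-\Omega(1/\eps)}$. By Markov's inequality, the last factor is positive with probability at least $1-\eps$.\qed

\begin{thebibliography}{FWK05}\small

\bibitem[ADS09]{ADS09} S.~Arora, C.~Daskalakis, and D.~Steurer. Message passing algorithms and improved LP decoding. In \emph{Proc. STOC}, 2009.

\bibitem[AW90]{AW90} M.~Aizenman and J.~Wehr. Rounding effects of quenched randomness on first-order phase transitions. \emph{Comm. Math. Phys.}, 130, 1990.

\bibitem[BA15]{BA15} L.~Bazzi and H.~Audah. Impact of redundant checks on the LP decoding thresholds of LDPC codes. \emph{IEEE Trans. Inf. Theory}, 61, 2015.

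\bibitem[BGU14]{BGU14} L.~Bazzi, B.~Ghazi, and R.~Urbanke. Linear programming decoding of spatially coupled codes. \emph{IEEE Trans. Inf. Theory}, 60, 2014.

\bibitem[BI26]{BI26} Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. arXiv:2612.35578, 2026.

\bibitem[BZ02]{BZ02} A.~Barg and G.~Z\'emor. Error exponents of expander codes. \emph{IEEE Trans. Inf. Theory}, 48, 2002.

\bibitem[Edm65]{Edm65} J.~Edmonds. Lehman's switching game and a theorem of Tutte and Nash-Williams. \emph{J. Res. Nat. Bur. Standards}, 69B, 1965.

\bibitem[EH11]{EH11} G.~Even and N.~Halabi. On decoding irregular Tanner codes with local-optimality guarantees. arXiv:1107.2677, 2011.

\bibitem[Fri08]{Fri08} J.~Friedman. A proof of Alon's second eigenvalue conjecture and related problems. \emph{Mem. Amer. Math. Soc.}, 195, 2008.

\bibitem[FS05]{FS05} J.~Feldman and C.~Stein. LP decoding achieves capacity. In \emph{Proc. SODA}, 2005.

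\bibitem[FWK05]{FWK05} J.~Feldman, M.~J. Wainwright, and D.~R. Karger. Using linear programming to decode binary linear codes. \emph{IEEE Trans. Inf. Theory}, 51, 2005.

\bibitem[Gal68]{Gal68} R.~G. Gallager. \emph{Information Theory and Reliable Communication}. Wiley, 1968.

\bibitem[GKG10]{GKG10} N.~Goela, S.~B. Korada, and M.~Gastpar. On LP decoding of polar codes. In \emph{Proc. IEEE Information Theory Workshop}, 2010.

\bibitem[GL14]{GL14} B.~Ghazi and E.~Lee. LP/SDP hierarchy lower bounds for decoding random LDPC codes. arXiv:1410.4241, 2014.

\bibitem[GSV05]{GSV05} D.~Guo, S.~Shamai, and S.~Verd\'u. Mutual information and minimum mean-square error in Gaussian channels. \emph{IEEE Trans. Inf. Theory}, 51, 2005.

\bibitem[HE12]{HE12} N.~Halabi and G.~Even. Hierarchies of local-optimality characterizations in decoding of Tanner codes. arXiv:1202.2251, 2012.

\bibitem[KL26]{KL26} P.~K. Kothari and A.~D. Lin. Exponential lower bounds on semidefinite programming relaxations for CSPs. arXiv:2612.02300, 2026.

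\bibitem[KRU13]{KRU13} S.~Kudekar, T.~Richardson, and R.~Urbanke. Spatially coupled ensembles universally achieve capacity under belief propagation. \emph{IEEE Trans. Inf. Theory}, 59, 2013.

\bibitem[Mon08]{Mon08} A.~Montanari. Estimating random variables from random sparse observations. \emph{European Trans. Telecommunications}, 19, 2008.

\bibitem[Rot17]{Rot17} T.~Rothvoss. Constructive discrepancy minimization for convex sets. \emph{SIAM J. Comput.}, 46, 2017.

\bibitem[Roy14]{Roy14} T.~Royen. A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. \emph{Far East J. Theor. Stat.}, 48, 2014.

\bibitem[SU03]{SU03} I.~Sason and R.~Urbanke. Parity-check density versus performance of binary linear block codes over memoryless symmetric channels. \emph{IEEE Trans. Inf. Theory}, 49, 2003.

\bibitem[SV97]{SV97} S.~Shamai and S.~Verd\'u. The empirical distribution of good codes. \emph{IEEE Trans. Inf. Theory}, 43, 1997.

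\bibitem[Tal96]{Tal96} M.~Talagrand. Transportation cost for Gaussian and other product measures. \emph{Geom. Funct. Anal.}, 6, 1996.

\bibitem[VK06]{VK06} P.~O. Vontobel and R.~Koetter. Bounds on the threshold of linear programming decoding. In \emph{Proc. IEEE Information Theory Workshop}, 2006.

\end{thebibliography}

\end{document}
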